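# The Price of Well-Conditioned Dictionaries of Dynamical Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

A spectral dictionary reconstructs a dynamical operator by averaging the eigenvalues and eigenvectors of its atoms. The reconstruction is defined for every code only if the dictionary is *well-conditioned*: no convex combination of its right eigenvector matrices loses rank. We ask whether such a dictionary can approximate any family of operators, given enough atoms. It cannot. For rank-$r$ operators in dimension $p$, with $1\ll r\ll p$ and eigenvectors of bounded condition number, the worst-case mean squared angle between true and reconstructed spectral projectors is $(1+o(1))\,r/(4p)$. This holds with unlimited atoms and with optimal scaling and ordering of the eigenvectors. A dictionary of $O(pr)$ atoms already comes within a factor two of this floor. The proof rests on an exact extremal result: in every dimension, over $\mathbb R$ or $\mathbb C$, the accretive cone has the largest statistical dimension among all convex cones of full-rank matrices.

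## 1 Introduction

Operator representations describe a dynamical system by its time scales and modes. When many related systems are observed, it is natural to encode each one as a mixture of shared prototypes. Such an encoding is useful only if the mixtures are valid operators and can approximate the systems of interest. We show that, for spectral mixtures, these two requirements conflict, and we determine by how much.

**Dictionaries of dynamical operators.** Dictionary learning has been extended from vectors [1] to linear systems [2] and probability measures [3]. Germain, Chemlal, Flamary, Kostic and Lounici [4] introduced DOODL, whose atoms are spectral decompositions and whose loss is the spectral optimal transport (SGOT) divergence of [5]. Their oracle inequality assumes a well-conditioned dictionary, which they present as a general-position condition. They also suggest enlarging the dictionary to reduce its sensitivity to the order of the modes. Their bound compares a learned dictionary with an oracle dictionary, and leaves open how accurate either can be.

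**Convex sets of full-rank matrices.** Several criteria decide whether convex combinations of given matrices have full rank [6, 7]. The maximal size of a full-rank set is known for *affine* sets. Meshulam [8] proved that an affine space of invertible real $r\times r$ matrices has codimension at least $r(r+1)/2$. Quinlan [9] and de Seguins Pazzis [10] extended this to all fields, with rectangular matrices treated in [10] and the extremal square spaces classified in [11]. Dimension says nothing about convex sets, which may be open.

**Gaussian size and topology.** For convex cones, the standard substitute for dimension is the statistical dimension [12]. Gordon's inequality [13] relates Gaussian size to intersections with random subspaces. Waist inequalities [14, 15] derive sharp metric lower bounds from Borsuk–Ulam-type theorems. Our proof uses both ideas.

**Research gap.** To our knowledge, neither the maximal size of a convex set of full-rank matrices nor the approximation power of well-conditioned dictionaries has been determined. The second problem has an extra difficulty. Each operator may be represented with its own ordering and scaling of eigenvectors, and the scalings form a non-compact group.

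**Contribution.** Theorem 1 solves the extremal problem exactly. Theorem 2 shows that scaling and ordering affect only lower-order terms. Theorems 3 and 4 deduce the reconstruction floor and its sharp constant. Propositions 5 and 6 show that the floor vanishes in rank at most two and can be invisible on training sets of subexponential size. All proofs are in the appendices.

## 2 Background

**Notation.** Throughout, $1\le r\le p$. Matrices carry the inner product $\langle A,B\rangle=\operatorname{Re}\operatorname{tr}(A^*B)$, with norm $\|\cdot\|$ and distance $\operatorname{dist}$. The $i$-th column of $A$ is $A_i=Ae_i$, and $\operatorname{He}(A)=(A+A^*)/2$. A Hermitian matrix splits as $H=H_+-H_-$, with $H_\pm\succeq0$ and $H_+H_-=0$. A *Haar frame* is uniform on $\{U\in\mathbb C^{p\times r}:U^*U=I_r\}$. A *standard Gaussian* matrix has independent $N(0,1)$ real coordinates. The letter $C$ denotes absolute constants that may change between occurrences, and $C_\kappa$ may also depend on $\kappa$.

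**Spectral decompositions and their comparison.** Following [4], the operator $R\operatorname{Diag}(\Lambda)L^*$ is represented by a point of

$$\mathcal N=\{(\Lambda,L,R)\in\mathbb C^r\times\mathbb C^{p\times r}\times\mathbb C^{p\times r}:L^*R=I_r\}.$$

The angle $\theta_{ij}$ between the $i$-th spectral projector of $G\in\mathcal N$ and the $j$-th one of $G'\in\mathcal N$ is given by

$$\cos\theta_{ij}=\frac{|R_i^*R'_j|}{\|R_i\|\|R'_j\|}\cdot\frac{|L_i^*L'_j|}{\|L_i\|\|L'_j\|}.$$

For a fixed $\eta\in(0,1)$, the quadratic SGOT divergence is the minimum over permutations

$$d_{\mathcal S}(G,G')=\min_{\pi}\frac1r\sum_{i=1}^r\Big(\eta\,|\lambda_i-\lambda'_{\pi(i)}|^2+(1-\eta)\,\varphi(\theta_{i\pi(i)})\Big).$$

The squared projector distance $\varphi$ may be any of the four expressions tabulated in [4]. They satisfy

$$\sin^2\theta\le 2(1-\cos\theta)\le\theta^2\le-\log\cos^2\theta. \tag{1}$$

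**Reconstruction model.** Take a dictionary $\bar{\mathcal G}\in\mathcal N^d$ and a code $\alpha$ in the simplex $\Delta^{d-1}$. The decoder of [4] forms the convex combination $(\Lambda,L,R)$ of the atoms and then restores bi-orthogonality:

$$\mathrm B(\alpha;\bar{\mathcal G})=\big(\Lambda,\;L+R(R^*R)^{-1}(I_r-R^*L),\;R\big).$$

This correction is defined and continuous wherever $R$ has rank $r$, and it fixes $\mathcal N$.

## 3 Approximation by Well-Conditioned Dictionaries

**Problem setting and assumptions.** A nonempty convex set of $p\times r$ matrices is *full-rank* if all its elements have rank $r$. The assumption of [4] reads:

**(WC)** The convex hull of the right eigenvector matrices of the atoms is full-rank.

Thus (WC) holds exactly when the decoder is defined on the whole simplex. The reconstruction error of $G$ is

$$\operatorname{err}(G\mid\bar{\mathcal G})=\inf_\alpha d_{\mathcal S}\big(\mathrm B(\alpha;\bar{\mathcal G}),G\big),$$

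where $\alpha$ ranges over the codes at which the decoder is defined. The *loss* on a finite training set is the average error.

Fix $\kappa\ge1$. An operator is *$\kappa$-conditioned* if its matrix of unit right eigenvectors has singular values in $[1/\kappa,\kappa]$. Normal operators are $1$-conditioned. The quantity we study is

$$F_d(p,r)=\sup_{G_1,\dots,G_N}\ \inf_{\bar{\mathcal G}}\ \frac1N\sum_{n=1}^N\operatorname{err}(G_n\mid\bar{\mathcal G}).$$

The supremum is over all finite $\kappa$-conditioned training sets. The infimum is over dictionaries with at most $d$ atoms satisfying (WC). We write $F_\infty$ when the number of atoms is unrestricted.

### 3.1 The largest convex set of full-rank matrices

For $W^*W=I_r$, the *accretive cone*

$$K_W=\{A:\operatorname{He}(W^*A)\succ0\}$$

is convex and full-rank. No other such set is closer on average to a Gaussian matrix.

**Theorem 1 (Extremality of the accretive cone).** *Let $\mathbb F=\mathbb R$ and $m=r(r+1)/2$, or $\mathbb F=\mathbb C$ and $m=r^2$. Let $X$ be standard Gaussian in $\mathbb F^{p\times r}$. Every full-rank convex set $K\subset\mathbb F^{p\times r}$ satisfies*

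$$\mathbb E\operatorname{dist}(X,K)^2\ge m/2,$$

*with equality for $K=K_W$.*

The statistical dimension of a cone is the real ambient dimension minus this expectation. Its maximum over full-rank convex cones is therefore $pr-r(r+1)/4$ over $\mathbb R$, and $2pr-r^2/2$ over $\mathbb C$. For real matrices, passing from affine spaces [8, 10] to convex cones exactly halves the least possible codimension.

### 3.2 Rescaling and reordering the eigenvectors

Let $\mathcal D$ be the group generated by the invertible diagonal matrices and the permutation matrices. The SGOT loss does not distinguish the eigenvector matrices $R$ and $RD$ for $D\in\mathcal D$. The relevant set is therefore $K\mathcal D=\{AD:A\in K,\ D\in\mathcal D\}$, which is not convex.

**Theorem 2 (Rescaling does not help).** *There is an absolute constant $C_0$ with the following property. Let $\varepsilon_r=C_0\,r^{-1/4}\sqrt{\log 2r}$. For all $p\ge r$, every full-rank convex set $K\subset\mathbb C^{p\times r}$ and a Haar frame $U$,*

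$$\mathbb E\operatorname{dist}(U,K\mathcal D)\ge(1-\varepsilon_r)\,\frac{r}{2(\sqrt p+\sqrt r)}.$$

A direct union bound over $\mathcal D$ is unavailable, since different frames may use arbitrarily different scales. The proof uses convexity across scales. It adds up the representatives of about $r$ independent frames so that each column of the sum is dominated by a single frame, at a controlled scale.

### 3.3 The reconstruction floor

Fix distinct nonzero eigenvalues $\Lambda$. The *isotropic population* is the law of $G=(\Lambda,U,U)$, where $U$ is a Haar frame. For eigenvalues in $(0,1)$, it describes the autoregressions $z_{t+1}=Gz_t+(I-G^2)^{1/2}\xi_t$ with Gaussian white noise $\xi_t$. These systems share their time scales and stationary law, and differ only by a unitary change of coordinates.

**Theorem 3 (Population lower bound).** *Assume $\varepsilon_r<1$, and set $f=(1-\eta)\,\dfrac{r}{4(\sqrt p+\sqrt r)^2}$. Let $G$ be isotropic. Every dictionary satisfying (WC), of any size, obeys*

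$$\mathbb E\operatorname{err}(G\mid\bar{\mathcal G})\ge(1-\varepsilon_r)^2f .$$

*Moreover, for $0<t<1-\varepsilon_r$,*

$$\mathbb P\big(\operatorname{err}(G\mid\bar{\mathcal G})\le(1-\varepsilon_r-t)^2f\big)\le e^{-t^2r^2/192}.$$

**Theorem 4 (Sharp floor).** *Fix $\kappa$ and $\eta$, and let $d_0=6pr+4r+1$. As $r\to\infty$ and $r/p\to0$,*

$$F_\infty(p,r)=(1+o(1))(1-\eta)\frac{r}{4p},\qquad F_{d_0}(p,r)\le(1+o(1))(1-\eta)\frac{r}{2p}.$$

*If (WC) is dropped and $p>r$, the infimum of the loss over dictionaries of at most $d_0$ atoms is zero on every finite training set.*

**Discussion.** The last statement shows that the floor is caused entirely by (WC). Under (WC), going from $d_0$ atoms to arbitrarily many gains asymptotically at most a factor two. When $r$ is large and proportional to $p$, Theorem 3 gives an error bounded away from zero.

Using several dictionaries helps only if there are very many. By the tail bound and a union bound, choosing for each system the best of $e^{o(r^2)}$ well-conditioned dictionaries still leaves an expected error of at least $(1-o(1))f$.

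## 4 When the Floor Is Not Observed

Theorem 1 gives a positive bound in every rank. In the smallest ranks, however, rescaling and reordering remove the obstruction, so some error term in Theorem 2 is necessary.

**Proposition 5 (Ranks one and two).** *If $r\le2$, every finite training set has loss zero for some dictionary satisfying (WC).*

In large rank, a small training loss can hide the floor.

**Proposition 6 (Small training sets).** *For every $\kappa$ there is $C_\kappa$ with the following property. If $p\ge C_\kappa r\log 2p$ and $2\le N\le e^r$, then every $\kappa$-conditioned training set of size $N$ has loss at most $C_\kappa\log N/p$ for some dictionary of $N$ atoms satisfying (WC).*

Suppose, in this regime, that $r\to\infty$ and that $N=e^{o(r)}$ systems are drawn from the isotropic population. Some well-conditioned dictionary then has training loss $o(r/p)$. Yet every well-conditioned dictionary has population error at least $(1-o(1))(1-\eta)r/(4p)$.

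## 5 Conclusion

Requiring the DOODL decoder to be defined for every code costs an asymptotic mean squared angle of $r/(4p)$ in the worst case. The obstruction comes from averaging eigenvectors linearly, and not from the topology of $\mathcal N$. Indeed, $(\Lambda,M)\mapsto(\Lambda,e^{-M^*}W,e^MW)$ maps a vector space onto $\mathcal N$, so a decoder that averages such logarithms has no floor.

Our results have limits. The floor is a worst-case statement, and it does not contradict the experiments of [4] on one- and two-parameter families. We have not optimized $C_0$, so Theorems 2–4 give no numerical bound at the ranks used there. We also leave open the first rank at which the floor is positive, the exact constant when $r/p$ does not vanish, and whether the constant $1/2$ is optimal for polynomially many atoms.

## A Extremality of the Accretive Cone

### A.1 Technical results

We use three classical facts. Here $g_n$ denotes a standard Gaussian vector in $\mathbb R^n$.

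- *Borsuk–Ulam theorem.* Every continuous odd map $S^{\ell}\to\mathbb R^{\ell}$ has a zero.
- *Gaussian Poincaré inequality.* A $1$-Lipschitz function of $g_n$ has variance at most $1$. In particular, $\mathbb E\|g_\ell\|\ge\sqrt{\ell-1}$.
- *Gordon's inequality* [13]. For a compact set $T\subset S^{n-1}$ and a real standard Gaussian $\ell\times n$ matrix $\Gamma$,
$$\mathbb E\min_{z\in T}\|\Gamma z\|\ge\mathbb E\|g_\ell\|-\mathbb E\max_{z\in T}\langle g_n,z\rangle .$$

The first lemma is a second-moment relative of the waist inequalities for odd maps [14, 15]. We give a direct proof.

**Lemma 7 (Width of an odd sphere).** *Let $\psi:S^{m-1}\to S^{n-1}$ be continuous and odd, and let $h(x)=\max_u\langle x,\psi(u)\rangle$. Then $\mathbb E\,h(g_n)^2\ge m$.*

*Proof.* Extend $\psi$ homogeneously to a norm-preserving odd map on $\mathbb R^m$. For $k\ge2$, the map

$$(u_1,\dots,u_k)\mapsto(\psi(u_1),\dots,\psi(u_k))$$

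is continuous and odd from $S^{km-1}$ to $S^{kn-1}$. Let $T$ be its image. By Borsuk–Ulam, every linear map $\mathbb R^{kn}\to\mathbb R^{km-1}$ vanishes somewhere on $T$. Gordon's inequality therefore gives

$$\mathbb E\max_{z\in T}\langle g_{kn},z\rangle\ge\sqrt{km-2}.$$

By Cauchy–Schwarz, $\max_{z\in T}\langle(x_1,\dots,x_k),z\rangle\le(\sum_jh(x_j)^2)^{1/2}$. Hence $k\,\mathbb E\,h(g_n)^2\ge km-2$. Divide by $k$ and let $k\to\infty$. ∎

**Lemma 8 (Separating matrices).** *Let $K$ be a compact full-rank convex set. There is a continuous map $Z$ from the positive semidefinite $r\times r$ matrices to $\mathbb F^{p\times r}$ such that:*

1. *$Z(0)=0$, and $\langle Z(P),A\rangle>0$ for all $P\ne0$ and $A\in K$;*
2. *$\langle Z(P),Z(Q)\rangle=0$ whenever $QP=0$.*

*Proof.* Let $Y(P)$ be the point of least norm in the compact convex set $KP$. This point is unique, and $KP$ depends continuously on $P$ in the Hausdorff metric, so $Y$ is continuous. Set $Z(P)=Y(P)P$.

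If $P\neq0$, then $0\notin KP$, because every $A\in K$ is injective. By optimality of $Y(P)$,

$$\langle Z(P),A\rangle=\langle Y(P),AP\rangle\ge\|Y(P)\|^2>0 .$$

Finally, $\langle Z(P),Z(Q)\rangle=\operatorname{Re}\operatorname{tr}\big(Y(P)^*Y(Q)\,QP\big)$, which vanishes when $QP=0$. ∎

### A.2 Proof of Theorem 1

The convex hulls of the initial segments of a dense sequence in $K$ are compact, and their distances to $X$ decrease to $\operatorname{dist}(X,K)$. By dominated convergence, we may assume that $K$ is compact.

The Hermitian matrices form a real space of dimension $m$. On this space, define

$$\Psi(H)=Z(H_+)-Z(H_-).$$

This map is continuous and odd. By Lemma 8,

$$\|\Psi(H)\|^2=\|Z(H_+)\|^2+\|Z(H_-)\|^2,$$

which is positive for $H\ne0$. For any $A,B\in K$, Lemma 8 and Cauchy–Schwarz give

$$\langle X,\Psi(H)\rangle\le\langle X+B,Z(H_+)\rangle+\langle A-X,Z(H_-)\rangle\le\big(\|X+B\|^2+\|X-A\|^2\big)^{1/2}\|\Psi(H)\| .$$

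Minimize over $A$ and $B$, and apply Lemma 7 to $\psi=\Psi/\|\Psi\|$ on the unit sphere. This yields

$$m\le\mathbb E\big[\operatorname{dist}(-X,K)^2+\operatorname{dist}(X,K)^2\big]=2\,\mathbb E\operatorname{dist}(X,K)^2 .$$

For the equality case, note that $H\mapsto WH$ is an isometric embedding of the Hermitian matrices, with adjoint $A\mapsto\operatorname{He}(W^*A)$. Hence $H=\operatorname{He}(W^*X)$ is standard Gaussian in that space, and $\operatorname{dist}(X,K_W)=\|H_-\|$. By symmetry, $\mathbb E\|H_-\|^2=m/2$. ∎

## B Rescaling and Reordering

### B.1 Setup and technical results

A *scaled frame* is $\sqrt p$ times a Haar frame, possibly with fewer than $r$ columns. Set

$$\rho=\frac{\sqrt p}{2(\sqrt p+\sqrt r)}\in\Big[\frac14,\frac12\Big].$$

By [16, Corollary 17], an $L$-Lipschitz function $F$ of any number of independent scaled frames satisfies

$$\mathbb P(F\le\mathbb EF-t)\le e^{-t^2/(12L^2)},\qquad t>0. \tag{2}$$

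A complex standard Gaussian $p\times s$ matrix $X$ has, in law, the singular values of a bidiagonal matrix with diagonal $\chi_{2p},\dots,\chi_{2(p-s+1)}$ and off-diagonal $\chi_{2(s-1)},\dots,\chi_2$ [17]. Bounding each of these two diagonals by its largest entry gives, for $2\le s\le r$,

$$\mathbb E\|X\|_{\rm op}\le\sqrt{2p}+\sqrt{2r}+C\sqrt{\log r}. \tag{3}$$

**Lemma 9 (From Gaussian matrices to frames).** *Let $2\le s\le r$, let $K\subset\mathbb C^{p\times s}$ be a full-rank convex cone, and let $g=\operatorname{dist}(\cdot,K)$. Suppose the columns of the random matrix $V$ are partitioned into blocks that are independent scaled frames. Then*

$$\mathbb E\,g(V)\ge\rho s-C\sqrt{r\log r}.$$

*Moreover, $\mathbb E\,g(\omega V_ie_i^\top)\le\mathbb E\,g(V)$ for every $i$ and every $|\omega|=1$.*

*Proof.* The function $g$ is convex, positively homogeneous and $1$-Lipschitz. Theorem 1 and the Poincaré inequality give

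$$\mathbb E\,g(X)\ge\sqrt{s^2/2-1}\ge(s-1)/\sqrt2 .$$

We now use a classical comparison argument (cf. [18]). Take the polar decomposition of each block of columns of $X$. This gives $X=US$, where $S\succeq0$ is block diagonal, $U$ has the law of $V/\sqrt p$, and $U$ is independent of $S$. Also $\lambda:=\|S\|_{\rm op}\le\|X\|_{\rm op}$.

The matrix $Q=S/\lambda+\mathrm i\,(I-S^2/\lambda^2)^{1/2}$ is unitary and block diagonal, and $X=\frac\lambda2(UQ+UQ^*)$. Given $S$, both $UQ$ and $UQ^*$ have the law of $U$. By convexity,

$$\mathbb E\,g(X)\le\mathbb E\|X\|_{\rm op}\;\mathbb E\,g(V)/\sqrt p .$$

The first claim now follows from (3).

For the second claim, let $V'$ be $V$ with every column except the $i$-th negated. Then $\omega V_ie_i^\top=\frac12(\omega V+\omega V')$, and both $\omega V$ and $\omega V'$ have the law of $V$. ∎

### B.2 Proof of Theorem 2

Replace $K$ by the cone of its positive multiples, which leaves $K\mathcal D$ unchanged. Let $V=\sqrt p\,U$ and $\mu=\mathbb E\operatorname{dist}(V,K\mathcal D)$. We must show that

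$$\mu\ge\rho r-Cr^{3/4}\sqrt{\log r}. \tag{4}$$

We may assume that $\mu\le r/2$ and, by increasing $C_0$, that $r$ is large. Call a matrix $A$ *admissible* if $A\operatorname{Diag}(z)\in K$ for some vector $z$ with nonzero entries.

**Step 1: Fixing the error in each column.** By Markov's inequality, $\operatorname{dist}(V,K\mathcal D)<\mu+1$ with probability at least $1/(\mu+1)\ge1/r$. On this event, there are a permutation matrix $\Pi$ and an admissible $A$ with $\|V\Pi-A\|<\mu+1$. The integers $b_i=\lfloor\|(V\Pi-A)_i\|\rfloor+1$ lie in $\{1,\dots,r\}$ and satisfy $\|b\|\le\mu+2\sqrt r$.

There are at most $r!\,r^r$ pairs $(\Pi,b)$, and for fixed $\Pi$ the matrix $V\Pi$ has the law of $V$. Hence, for some deterministic $b$ with $\|b\|\le\mu+2\sqrt r$, the set

$$\Omega=\{V:\text{ some admissible }A\text{ has }\|V_i-A_i\|<b_i\text{ for all }i\}$$

has probability at least $(r\cdot r!\,r^r)^{-1}\ge r^{-2r}$.

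**Step 2: Increasing the probability.** By (2), $\mathbb E\operatorname{dist}(V,\Omega)\le\sqrt{24\,r\log r}$. So, with probability at least $1/2$, some $V'\in\Omega$ satisfies $\|V-V'\|^2<96\,r\log r$. Set $\tau^2=96\sqrt r\log r$. Then fewer than $\sqrt r$ columns of $V-V'$ have norm above $\tau$.

These columns are contained in one of at most $r^{\sqrt r}$ index sets of size $\lfloor\sqrt r\rfloor$. Fix the most likely set, and delete its columns from $V$ and from every matrix of $K$. There remain $s=r-\lfloor\sqrt r\rfloor$ columns. The set $K$ is still a full-rank convex cone, and $V$ is still a scaled frame.

Put $a_i=b_i+\tau$ for the remaining columns. Then

$$\|a\|\le\mu+Cr^{3/4}\sqrt{\log r}, \tag{5}$$

and the event

$$E=\{V:\text{ some admissible }A\text{ has }\|V_i-A_i\|<a_i\text{ for all }i\le s\}$$

has probability at least $\frac12r^{-\sqrt r}$.

**Step 3: Choosing a reference scale.** The event $E$ is a union of open sets indexed by $A$. Replace it by a finite subunion of probability at least $\frac14r^{-\sqrt r}$. On $E$, we can then choose $A=A(V)$ and $z=z(V)$ measurably, with finitely many values.

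We balance the scales with a potential from semi-discrete transport (cf. [19]):

$$\Phi(y)=\mathbb E\Big[\max_i\big(\log|z_i|-y_i\big)\,\Big|\,E\Big]+\frac1s\sum_iy_i,\qquad y\in\mathbb R^s .$$

This function is continuous and invariant under adding a constant to all coordinates. It is at least $(\max_iy_i-\min_iy_i)/s$ minus a constant, so it has a minimizer $y$. Let $E_k\subset E$ be the event that index $k$ attains the inner maximum at $y$, with ties allowed. The one-sided derivative of $\Phi$ in direction $-e_k$ equals $\mathbb P(E_k\mid E)-1/s$, and it is nonnegative. Thus

$$\mathbb P(E_k)\ge\tfrac14r^{-\sqrt r-1}\qquad\text{for all }k\le s.$$

Replace $K$ by $K\operatorname{Diag}(e^{-y})$ and $z_i$ by $z_ie^{-y_i}$. Since $K$ is a cone, we may also normalize $\max_i|z_i|=1$. We then have $|z_k|=1$ on $E_k$.

**Step 4: Assembling columns from independent frames.** Let $V^{(1)},\dots,V^{(s)}$ be independent copies of $V$. Let $\mathcal E$ be the event that $V^{(k)}\in E_k$ for every $k$. Then

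$$\mathbb P(\mathcal E)\ge\exp(-2r^{3/2}\log r). \tag{6}$$

Work on $\mathcal E$, and write $A^{(k)}=A(V^{(k)})$ and $z^{(k)}=z(V^{(k)})$. Set $\epsilon=r^{-3}$, $\gamma=\log(2/\epsilon)$ and $T=2\gamma r^2$.

Choose $t_1,\dots,t_s\in[0,T]$ successively, and put $c_{ki}=e^{t_k}z_i^{(k)}$. We require that, for every $i$, any two of $|c_{1i}|,\dots,|c_{si}|$ differ by a factor of at least $2/\epsilon$. This is possible because each $t_k$ has to avoid fewer than $r^2$ intervals of length $2\gamma$.

Let $\sigma(i)$ be the index $k$ that maximizes $|c_{ki}|$. Since $|z_i^{(i)}|=1$ and $|z_i^{(k)}|\le1$,

$$1\le|c_{\sigma(i)i}|\le e^T .$$

A grid in log-modulus and argument gives a deterministic set $\mathcal Z\subset\mathbb C\setminus\{0\}$ of size at most $CT/\epsilon^2\le r^9$ that approximates this annulus to relative error $\epsilon$. Choose $\zeta\in\mathcal Z^s$ with $|c_{\sigma(i)i}/\zeta_i-1|\le\epsilon$ for all $i$. Then

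$$c_{ki}/\zeta_i=\mathbf 1_{\{k=\sigma(i)\}}+\epsilon_{ki},\qquad|\epsilon_{ki}|\le\epsilon .$$

Because $K$ is a convex cone,

$$Y=\sum_ke^{t_k}A^{(k)}\operatorname{Diag}(z^{(k)})\operatorname{Diag}(\zeta)^{-1}\in K_\zeta:=K\operatorname{Diag}(\zeta)^{-1}.$$

Its $i$-th column is $Y_i=A_i^{(\sigma(i))}+\sum_k\epsilon_{ki}A_i^{(k)}$. Let $V^\sigma$ be the matrix with columns $V_i^{(\sigma(i))}$. Replacing each $A_i^{(k)}$ by $V_i^{(k)}$ moves $Y_i$ by at most $(1+r\epsilon)a_i$. Therefore

$$\Big\|V^\sigma+\sum_{k,i}\epsilon_{ki}V_i^{(k)}e_i^\top-Y\Big\|\le(1+r\epsilon)\|a\| .$$

The function $g_\zeta=\operatorname{dist}(\cdot,K_\zeta)$ is sublinear. Each $-\epsilon_{ki}$ is a combination of the fourth roots of unity with coefficients in $[0,\epsilon]$. It follows that

$$F_{\sigma,\zeta}:=g_\zeta(V^\sigma)-\epsilon\sum_{k,i}\sum_{\omega^4=1}g_\zeta\big(\omega V_i^{(k)}e_i^\top\big)\le(1+r\epsilon)\|a\| . \tag{7}$$

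In summary, on $\mathcal E$ inequality (7) holds for at least one of at most $r^{10r}$ deterministic pairs $(\sigma,\zeta)$.

**Step 5: Union bound.** Fix a pair $(\sigma,\zeta)$, and consider $F_{\sigma,\zeta}$ under the unconditioned law of the frames. Its Lipschitz constant is at most $1+4\epsilon s\le2$. The columns of $V^\sigma$, grouped by the value of $\sigma$, form independent scaled frames. Also, $V_i^{(k)}$ has the law of $V^\sigma_i$. The two parts of Lemma 9 therefore give

$$\mathbb EF_{\sigma,\zeta}\ge(1-4r^2\epsilon)\,\mathbb E\,g_\zeta(V^\sigma)\ge\rho r-C\sqrt{r\log r}=:M .$$

Put $t=M-(1+r\epsilon)\|a\|$. If $t>0$, then (2), (6) and (7) imply

$$\exp(-2r^{3/2}\log r)\le r^{10r}e^{-t^2/48}.$$

So in all cases $t\le Cr^{3/4}\sqrt{\log r}$. Together with (5), this proves (4). ∎

## C The Reconstruction Floor

### C.1 Proof of Theorem 3

Let $K$ be the convex hull of the right eigenvector matrices of the atoms. The right factor of every reconstruction is some $A\in K$. Suppose its $j$-th mode is matched with the $i$-th mode of $G=(\Lambda,U,U)$. By (1), and since the left cosine is at most $1$,

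$$\varphi(\theta_{ij})\ge1-\frac{|U_i^*A_j|^2}{\|A_j\|^2}=\inf_{z\neq0}\|U_i-zA_j\|^2 .$$

Summing over the matching gives

$$\operatorname{err}(G\mid\bar{\mathcal G})\ge\frac{1-\eta}{r}\operatorname{dist}(U,K\mathcal D)^2 . \tag{8}$$

The bound in expectation follows from Theorem 2 and Jensen's inequality. For the tail bound, apply (2) to $\operatorname{dist}(\sqrt p\,U,K\mathcal D)$ with deviation $t\rho r\ge tr/4$. ∎

### C.2 Technical results for the upper bounds

**Lemma 10 (Moving the right eigenvectors).** *Let $G=(\Lambda,L,R)$ be $\kappa$-conditioned with $\|R_i\|=1$, and put $l_i=L_i/\|L_i\|$. Let $W^*W=I_r$, and let $P$ be Hermitian with $\|P\|_{\rm op}\le u\le1/(8\kappa)$. There is $\tilde G=(\Lambda,\tilde L,R+WP)\in\mathcal N$ with*

$$d_{\mathcal S}(\tilde G,G)\le\frac{1-\eta}{r}(1+4\kappa^2u^2)\Big(\|P\|^2+4\kappa^2u^2\sum_i\|W^*l_i\|^2\Big)+p^{-2}.$$

*Proof.* Put $\tilde R=R+WP$. Its smallest singular value is at least $1/(2\kappa)$. The sine of the angle between $R_i$ and $\tilde R_i$ is at most $\|Pe_i\|$.

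For $j\ne i$, bi-orthogonality gives $\tilde R_j^*l_i=(PW^*l_i)_j$. Hence the projection of $l_i$ onto $\operatorname{span}\{\tilde R_j:j\ne i\}$ has norm at most $2\kappa u\|W^*l_i\|$. Subtract this projection from $l_i$ to obtain $\tilde l_i$. The same quantity bounds the sine of the angle between $l_i$ and $\tilde l_i$.

All these squared sines are at most $4\kappa^2u^2\le1/16$. Match each mode with itself, use (1), and apply $-\log(1-x)\le x(1+x)$, valid for $x\le1/2$. This gives the stated bound without the term $p^{-2}$.

If $\tilde l_i^*\tilde R_i=0$, perturb $\tilde l_i$ slightly within $\{\tilde R_j:j\neq i\}^\perp$ to make this product nonzero. The term $p^{-2}$ absorbs the change. Rescaling the vectors $\tilde l_i$ then gives $\tilde L^*\tilde R=I_r$. ∎

**Lemma 11 (Linearly many atoms).** *Let $p>r$ and $W^*W=I_r$. Let $\mathcal A$ be either $\mathbb C^{p\times r}$ or*

$$\mathcal A_W=\{R:\operatorname{He}(W^*R)=I_r/p\}\subset K_W .$$

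*Consider finitely many points of $\mathcal N$ with right factors in $\mathcal A$. There are dictionaries of at most $d_0$ atoms, with right factors in $\mathcal A$, whose reconstructions come arbitrarily close to all these points.*

*Proof.* Choose a simplex in the affine space $\mathcal A$ that contains the given right factors and has full-rank vertices. It has at most $2pr+1$ vertices. Fix any $\Lambda_0$, and complete each vertex $R$ to the atom $(\Lambda_0,R(R^*R)^{-1},R)$.

Choose a basis of $\mathbb C^p$ made of vectors $y$ with $y_\perp=(I-WW^*)y\ne0$. For each such $y$, set

$$R^y=\frac1p\Big(W-\frac{y_\perp y^*W}{\|y_\perp\|^2}\Big).$$

Then $W^*R^y=I_r/p$ and $y^*R^y=0$. Fix $t>0$. For each $\omega^4=1$, each $i\le r$ and each $y$, add the atoms

$$(\Lambda_0,\;pW+t\omega ye_i^\top,\;R^y)\qquad\text{and}\qquad(\Lambda_0+t\omega e_i,\;pW,\;W/p).$$

These $4pr+4r$ triples lie in $\mathcal N$ and have right factors in $\mathcal A$. They have the form $Q_k+tN_k$, where the $N_k$ positively span $\mathbb C^r\times\mathbb C^{p\times r}\times\{0\}$.

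Given a target $\tilde G$, let $S$ be a convex combination of the simplex atoms with the same right factor as $\tilde G$. Write $\tilde G-S=\sum_kc_kN_k$ with $c_k\ge0$. For large $t$,

$$\Big(1-\sum_k\frac{c_k}t\Big)S+\sum_k\frac{c_k}{t}(Q_k+tN_k)$$

is a convex combination of atoms, and it tends to $\tilde G$ as $t\to\infty$. By continuity of the decoder's correction, the reconstruction tends to $\tilde G$ as well. ∎

### C.3 Proof of Theorem 4

The statement without (WC) is Lemma 11 with $\mathcal A=\mathbb C^{p\times r}$.

**Step 1: Lower bound.** The functions $U\mapsto\operatorname{dist}(U,K\mathcal D)^2$ are $2\sqrt r$-Lipschitz on frames, uniformly in $K$. Haar measure is a limit, in the $1$-Wasserstein distance, of uniform measures on finite sets. Applying (8) and Theorem 2 to the corresponding training sets gives

$$F_\infty\ge(1-\varepsilon_r)^2f=(1-o(1))(1-\eta)\frac r{4p}.$$

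**Step 2: A random accretive cone.** Let $W$ be a Haar frame. Let $G$ be a training operator, normalized as in Lemma 10, and set $H=\operatorname{He}(W^*R)$. We have $\mathbb E\|W^*l_i\|^2=r/p$ and $\mathbb E\|W^*R\|^2=r^2/p$. The symmetries $W\mapsto\mathrm iW$ and $W\mapsto-W$ then give

$$\mathbb E\|H\|^2=\frac{r^2}{2p},\qquad\mathbb E\|H_-\|^2=\frac{r^2}{4p}. \tag{9}$$

We use two corrections:

- for $P=H_-+I_r/p$, we have $R+WP\in K_W$;
- for $P=-H+I_r/p$, we have $R+WP\in\mathcal A_W$.

**Step 3: Expected cost.** For unit vectors $x$ and $y$, the variable $|y^*Wx|^2$ has law $\mathrm{Beta}(1,p-1)$. In particular,

$$\mathbb P(|y^*Wx|>t)\le e^{-(p-1)t^2}. \tag{10}$$

Let $u_0=(r/p)^{1/4}$, and let $\mathcal B$ be the event $\|W^*R\|_{\rm op}>\kappa u_0$. A union bound over two $1/4$-nets of the unit sphere of $\mathbb C^r$ gives, once $r/p$ is small,

$$\mathbb P(\mathcal B)\le9^{4r}e^{-(p-1)u_0^2/4}\le e^{-\sqrt{pr}/8}.$$

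Outside $\mathcal B$, both corrections satisfy $\|P\|_{\rm op}\le2\kappa u_0=o(1)$, and we define $\tilde G$ by Lemma 10.

On $\mathcal B$, put $\tilde G=(\Lambda,pW,W/p)$, whose right factor lies in $\mathcal A_W$. By (1) and the Beta law, $d_{\mathcal S}((\Lambda,pW,W/p),G)$ has $L^2$ norm $O(\log p)$. By Cauchy–Schwarz, the event $\mathcal B$ contributes $O(e^{-\sqrt{pr}/16}\log p)=o(r/p)$ to the expected cost.

With (9), we obtain, uniformly in $G$,

$$\mathbb E\,d_{\mathcal S}(\tilde G,G)\le(1+o(1))(1-\eta)\frac{r}{cp},$$

where $c=4$ for the first correction and $c=2$ for the second.

**Step 4: The dictionaries.** For each correction, some $W$ achieves this bound on average over the training set. For the first correction, take the operators $\tilde G_n$ themselves as atoms. For the second, apply Lemma 11 to them with $\mathcal A=\mathcal A_W$. In both cases all right factors lie in $K_W$, so (WC) holds. ∎

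## D Small Ranks and Small Training Sets

**Proof of Proposition 5.** We use the training operators as atoms, after rescaling and reordering their modes. These operations do not change $d_{\mathcal S}$.

For $r=1$, choose $w$ with $w^*R\ne0$ for every training operator, and rescale so that $w^*R=1$. Then (WC) holds.

For $r=2$, choose a generic $W\in\mathbb C^{p\times2}$. For every training operator, the matrix

$$W^*R=\begin{pmatrix}a&b\\c&h\end{pmatrix}$$

then has nonzero entries, and $|ah|\ne|bc|$. Swap the two modes if necessary, so that $|ah|>|bc|$. Adjust their phases so that $a,h>0$. Finally, multiply the second column by a number strictly between $|c|/h$ and $a/|b|$.

All the matrices $W^*R$ now lie in the set $\{\operatorname{Re}a>|b|,\ \operatorname{Re}h>|c|\}$. This set is convex and consists of strictly diagonally dominant matrices, so (WC) holds. ∎

**Proof of Proposition 6.** Let $R^{(1)},\dots,R^{(N)}$ be the right factors, with unit columns, and let $W$ be a Haar frame. Set $u=C\kappa\sqrt{\log N/p}$. By (10), for a large enough absolute constant $C$, every unit vector $v$ satisfies

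$$\mathbb E\max_n|(Wv)^*R^{(n)}v|\le u/4 .$$

The hypotheses ensure that $u\le1/(8\kappa)$. Define

$$D_v=\operatorname{dist}\big(-uWv,\ \operatorname{conv}\{R^{(n)}v:n\le N\}\big).$$

Projecting onto $Wv$ shows that $D_v\ge u-\max_n|(Wv)^*R^{(n)}v|$, so $\mathbb ED_v\ge3u/4$. Since $D_v$ is $u$-Lipschitz in $W$, inequality (2) gives $\mathbb P(D_v\le u/2)\le e^{-p/192}$.

The unit sphere of $\mathbb C^r$ has a $u/(8\kappa)$-net of size at most $(24\kappa/u)^{2r}\le(Cp)^r$. Since $p\ge C_\kappa r\log2p$, some $W$ satisfies $D_v>u/2$ at every point of this net.

Let $M$ be any convex combination of the matrices $R^{(n)}+uW$. Then $\|M\|_{\rm op}\le2\kappa$, and $\|Mv\|>u/2$ on the net. Hence $\|Mv\|\ge u/4$ for every unit vector $v$. The atoms given by Lemma 10 with $P=uI_r$ therefore satisfy (WC), and their loss is at most $C_\kappa u^2+p^{-2}\le C_\kappa\log N/p$. ∎
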